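\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Hybrid Decentralized Optimization:\\
A Short Convergence Proof via a Random Query Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hybrid decentralized optimization, nodes with first-order and zeroth-order
oracles minimize a common objective by taking local steps and averaging in
random pairs. Ansaripour, Talaei, Nadiradze and Alistarh established
convergence rates for this process, for strongly convex and for non-convex
objectives. We give a short, self-contained proof of their theorem. The expected
update is an expected gradient at a random point centered at the mean model, so
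disagreement between nodes and zeroth-order bias are two parts of one variance.
Both rates then follow from a single one-step inequality. In the strongly convex
case we obtain a slightly better bound under a weaker hypothesis. In the
non-convex case, the original proof uses a lower bound on the number of steps
that its statement omits. We recover the rate under this condition, give an
explicit bound without it, and show that it cannot be dropped.
\end{abstract}

\section{Introduction}

Decentralized training lets many devices fit one model without a coordinator.
Some of these devices may be able to evaluate a loss but unable to differentiate
it. The \emph{hybrid decentralized optimization} (HDO) algorithm of \citet{hdo}
lets them take part through finite-difference gradient estimates. The main
theorem of that paper bounds the convergence of such a mixed population, and
separates the contributions of the two kinds of node.

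There are two difficulties in the analysis: the nodes hold different models, and
finite-difference estimators are biased. The original proof estimates these
effects separately. It unrolls a recursion for the disagreement, sums the result
over time, and substitutes it into a recursion for the mean model. This is done
once for each class of objectives, and takes sixteen lemmas in all. We ask:

\begin{center}
\emph{Can one argument handle both sources of error, for both classes of
objectives?}
\end{center}

It can. In expectation, a zeroth-order node acts as a first-order node whose
model has been displaced by a small Gaussian vector. Hence the mean model
follows, in expectation, the gradient at a random \emph{query point} $Z$. This
point is centered at the mean model, and its variance is
\[
\underbrace{\Gamma}_{\text{disagreement}}
\;+\;\underbrace{p\,\eta^2}_{\text{smoothing}},
\]
where $\Gamma$ is the variance of the local models, $p$ is the fraction of
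zeroth-order nodes, and $\eta$ is the learning rate. Averaging reduces $\Gamma$
quickly enough to pay for the first part within each step, and the second part
is small. We express this in one inequality, valid for any smooth test function
(Lemma~\ref{lem:step}). Testing with the squared distance to the optimum gives
the strongly convex rate, and testing with the objective gives the non-convex
rate.

The proof needs no smoothed objective and no separate lemmas on the bias and
variance of the estimators. It also never bounds $\E\Gamma$ or its sum over
time. Besides Lemma~\ref{lem:step}, it uses one standard Gaussian computation,
which we include.

One correction to the statement is needed. The original non-convex proof assumes
that the number of interactions satisfies $T\ge n^4L^2/d$, for $n$ nodes,
smoothness $L$ and dimension $d$, but the theorem does not list this condition.
With absolute implied constants, the printed claim is false without it
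(Proposition~\ref{prop:lower}). Our bound holds under the printed hypotheses
alone, and gives the printed rate whenever the omitted condition holds.

\paragraph{Related Work.}
The proof of \citet{hdo} is the only earlier proof of the theorem that we know.
We take from it the potential $\Gamma$, the form of its one-step estimate, and
the splitting of the second moment. The potential also appears in the analysis
of randomized gossip \citep{boyd} and of SGD with pairwise interactions
\citep{nadiradze}. For first-order decentralized SGD, the standard analysis is
that of \citet{koloskova}, sharpened by \citet{takezawa}; \citet{larsson} give
an elementary treatment of the strongly convex case through contractions.
Adding a multiple of the disagreement to the optimization error is a known way
to avoid unrolling, used for instance by \citet{huang} and \citet{alghunaim}.
These works concern first-order oracles and do not cover HDO.

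The facts we need about Gaussian finite differences are due to
\citet{nesterov}. A common way to use them is to bound the norm of the bias, as
in \citet{ajalloeian} and \citet{hdo}. Our query point is closer to the
perturbed-iterate analysis of \citet{mania}. \citet{zhu} draw the converse
analogy, interpreting disagreement as a form of Gaussian smoothing. We also use
the ``perturbed strong convexity'' inequality, as in \citet{scaffold}, and
exponentially weighted telescoping, as in \citet{stich}. Our counterexample uses
an asymmetric quadratic, following the lower bounds for local SGD of
\citet{woodworth} and \citet{glasgow}. Our contribution is the combination of
the query point with one inequality serving both cases, together with the
counterexample for HDO.

\section{Preliminaries}

\subsection{The System Model}

There are $n\ge2$ nodes, partitioned into a set $N_0$ of $n_0$ zeroth-order
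nodes and a set $N_1$ of $n_1$ first-order nodes. At each step, an ordered pair
$(i,j)$ of distinct nodes is drawn uniformly, independently of the past. Time
counts these interactions, so $T$ steps amount to \emph{parallel time}
$T_p=T/n$.

\subsection{Optimization Setup}

Node $k$ has the loss $f^k(x)=\E_{\xi\sim\mathcal D^k}F^k(x,\xi)$ on $\R^d$.
The objective is the average loss $f=\frac1n\sum_k f^k$, with minimizer $x^*$
and minimum $f^*$.\footnote{In \citet{hdo} each of the two groups holds a full
copy of the data, so each group average equals this $f$. Their setup displays
the sum of the two group averages, but their theorem and proofs use the average
loss, as we do. We also restore the square in Assumption~\ref{a:noise} and the
index in the definition of $S_T$, as used in their proofs.}
A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. It then
differs from its linearization at $x$ by at most $\frac L2\|y-x\|^2$ at any
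point $y$. The assumptions are those of the original theorem.

\begin{assumption}[Strong convexity]\label{a:convex}
Each $f^k$, and hence $f$, is $\ell$-strongly convex, with $\ell>0$.
\end{assumption}

\begin{assumption}[Smooth gradient]\label{a:smooth}
Each $F^k(\cdot,\xi)$, and hence each $f^k$ and $f$, is $L$-smooth.
\end{assumption}

\begin{assumption}[Balanced data distribution]\label{a:data}
For $m\in\{0,1\}$ and all $x$,
\[
\textstyle\sum_{k\in N_m}\|\nabla f^k(x)-\nabla f(x)\|^2\le n_m\varsigma_m^2 .
\]
\end{assumption}

\begin{assumption}[Unbiasedness and bounded variance]\label{a:noise}
For all $k$ and $x$,
\[
\E_\xi\nabla F^k(x,\xi)=\nabla f^k(x),\qquad
\E_\xi\|\nabla F^k(x,\xi)-\nabla f^k(x)\|^2\le s_k^2 .
\]
\end{assumption}

Let $\sigma_m^2$ be the average of $s_k^2$ over $N_m$ (zero if $N_m$ is empty),
and abbreviate
\[
p=\frac{n_0}{n},\qquad
\bar d=\frac{dn_0+n_1}{n}\le d,\qquad
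V=\frac{dn_0\varsigma_0^2+n_1\varsigma_1^2}{n}
 +\frac{dn_0\sigma_0^2+n_1\sigma_1^2}{n}.
\]

\subsection{Zeroth-order Optimization}

Given the learning rate $\eta>0$, set $\nu=\eta/\sqrt d$. At each call, node $k$
draws fresh independent samples $\xi\sim\mathcal D^k$ and $u\sim N(0,I_d)$, and
computes
\[
G^k(x)=\frac{F^k(x+\nu u,\xi)-F^k(x,\xi)}{\nu}\,u\quad(k\in N_0),
\qquad
G^k(x)=\nabla F^k(x,\xi)\quad(k\in N_1).
\]
The next lemma is standard \citep{nesterov}, and is proved in
Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Let $h$ be $L$-smooth, $u\sim N(0,I_d)$, and
$H=\nu^{-1}\big(h(x+\nu u)-h(x)\big)u$. Then
\[
\E H=\E\nabla h(x+\nu u),\qquad
\E\|H\|^2\le 6d\,\|\nabla h(x)\|^2+8L^2\nu^2d^3 .
\]
\end{lemma}

\section{The HDO Algorithm}

\paragraph{Algorithm Description.}
Node $k$ holds a model $X^k_t$, and all models start at one point $\mu_0$, which
we regard as fixed. The two selected nodes each take a step along their own
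estimator and then average the results:
\[
X^i_{t+1}=X^j_{t+1}=\frac{X^i_t+X^j_t}{2}-\eta g_t,
\qquad g_t:=\frac{G^i(X^i_t)+G^j(X^j_t)}{2}.
\]
The other models do not change. The mean model $\mu_t=\frac1n\sum_kX^k_t$
therefore satisfies
\begin{equation}\label{eq:mean}
\mu_{t+1}=\mu_t-\gamma g_t,\qquad \gamma:=2\eta/n .
\end{equation}

\section{The Convergence of the HDO Algorithm}

We prove the main theorem of \citet{hdo} in the following explicit form.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:smooth}, \ref{a:data} and \ref{a:noise} hold, and run HDO
for $T$ steps.

\medskip\noindent\textbf{Non-Convex:}
Let $T\ge\max\{576^2L^2\bar d^{\,2}/d,\ 576^2n^2L^2,\ nn_0^3\}$ and
$\eta=n/\sqrt{dT}$. Then, with $\lambda=1+8n^2L/\sqrt{dT}$,
\begin{equation}\label{eq:nonconvex}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\mu_t)\|^2
\le\sqrt{\frac dT}\left[2\big(f(\mu_0)-f^*\big)
+292\,\lambda\left(\frac{LV}{d}+L^2\sqrt{\frac{n_0}{n}}\right)\right].
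\end{equation}
In particular, $\lambda\le9$ when $T\ge n^4L^2/d$.

\medskip\noindent\textbf{Strongly Convex:}
Let Assumption \ref{a:convex} also hold, let $T\ge2$ satisfy
$T/\log T\ge576\,n(n+d)L/\ell$, and let $\eta=\frac{4n\log T}{T\ell}$. Put
$w_t=(1-\frac{\eta\ell}{2n})^{-t}$, $S_T=\sum_{t=1}^Tw_t$ and
$y_T=S_T^{-1}\sum_{t=1}^Tw_t\mu_{t-1}$. Then
\begin{equation}\label{eq:convex}
\E[f(y_T)-f^*]+\frac\ell4\,\E\|\mu_T-x^*\|^2
\le\frac{\ell\,\|\mu_0-x^*\|^2}{8\,T\log T}
+\frac{16\log T}{T\ell}\left(36V+\frac{n_0}{n}\right).
\end{equation}
\end{theorem}

\paragraph{Comparison with the Original Statement.}
The learning rates, smoothing radius and weights are those of \citet{hdo}. Their
strongly convex statement follows from \eqref{eq:convex}, since $\ell\le L$ and
their condition on $T$ has $(L+1)(1+1/\ell)$ where ours has $L$.

In the non-convex case, our three conditions on $T$ are the printed ones, except
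that $nn_0^3$ replaces $nn_0^3d$. The printed conclusion is \eqref{eq:nonconvex}
with $\lambda=O(1)$. To reach it, the last part of the original proof
additionally assumes $T_p\ge\max(n^3L^2/d,\,n)$, which gives $\lambda\le9$. So
Theorem~\ref{thm:main} recovers the full conclusion under the hypotheses of that
proof. The condition $T\ge n^4L^2/d$ is automatic if $d\ge n^2$. In general, no
choice of learning rate removes it.

\begin{proposition}\label{prop:lower}
For every $n\ge2$ and $0\le n_0\le n$, there is an instance satisfying
Assumptions \ref{a:convex}--\ref{a:noise} with $d=1$, $L=3$, $V=1$ and
$f(\mu_0)-f^*=\frac12$, such that for all $\eta>0$ and $T\ge n$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\mu_t)\|^2
\ge\frac1{64}\Big(\frac nT\Big)^{2/3}.
\]
\end{proposition}

For $n_0=1$ and $T=n^3$, the printed hypotheses hold once $n$ is large. The
printed bound is then $O(n^{-3/2})$, while the left side is at least
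$n^{-4/3}/64$. The proposition is proved in Appendix~\ref{app:lower} and is not
used in the proof of Theorem~\ref{thm:main}.

\paragraph{Speedup.}
With the other parameters fixed, the two rates in parallel time are
$O(\log(nT_p)/(nT_p))$ and $O(1/\sqrt{nT_p})$. By Theorem~\ref{thm:main}, the
second holds once $T_p=\Omega(n^3)$. By Proposition~\ref{prop:lower}, this power
of $n$ cannot be lowered.

\paragraph{Impact of Zeroth-Order Nodes.}
The noise of a zeroth-order node enters $V$ with weight $d$, as in the original
theorem. The remaining cost of smoothing in \eqref{eq:convex} is proportional to
$n_0/n$, which improves on the original $dn_0/n$.

\subsection{Analysis}

\paragraph{Proof Overview.}
We first identify the expected update, and then state what one interaction does
to a potential. Appendix~\ref{app:proof} proves this inequality and telescopes
it in each of the two cases.

\paragraph{Notation and Preliminaries.}
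Write $\E_t$ for expectation given the models at time $t$. Under $\E_t$, each of
the indices $i,j$ is uniform on the nodes. Set
\[
\Gamma_t=\frac1n\sum_k\|X^k_t-\mu_t\|^2,\qquad W=V+p\,(dL\eta)^2,
\]
and note that $\Gamma_0=0$.

\paragraph{Step 1: The Query Point.}
With $u$ an independent standard Gaussian vector, define
\[
Z_t=X^i_t+\nu u\,\mathbf 1\{i\in N_0\}.
\]
By symmetry, $\E_tg_t=\E_tG^i(X^i_t)$. Averaging over $\xi$, and applying
Lemma~\ref{lem:gauss} to $f^i$ when $i\in N_0$, gives
\begin{equation}\label{eq:drift}
\E_tg_t=\E_t\nabla f^i(Z_t).
\end{equation}
The vector $\nu u$ is centered, has second moment $\eta^2$, and is present with
probability $p$. Hence
\begin{equation}\label{eq:query}
\E_tZ_t=\mu_t,\qquad
\E_t\|Z_t-\mu_t\|^2=\Gamma_t+p\eta^2,\qquad
\E_t\|Z_t-\mu_t\|\le\sqrt{\Gamma_t}+p\eta .
\end{equation}

\paragraph{Step 2: One Interaction.}
The next lemma is the usual descent inequality for sequential SGD with step
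$\gamma$, with an additional negative term that comes from averaging.

\begin{lemma}\label{lem:step}
Let Assumptions \ref{a:smooth}--\ref{a:noise} hold and let
$24L\eta\sqrt d\le1$. For any $1$-smooth $\phi:\R^d\to\R$ and any $\lambda\ge1$,
the potential $\Psi_t=\phi(\mu_t)+\lambda\Gamma_t/n$ satisfies
\[
\E_t\Psi_{t+1}\le\Psi_t
-\gamma\,\E_t\big\langle\nabla\phi(\mu_t),\nabla f^i(Z_t)\big\rangle
-\frac{\lambda\Gamma_t}{4n^2}
+36\lambda\gamma^2\big(\bar d\,\|\nabla f(\mu_t)\|^2+W\big).
\]
\end{lemma}

We apply it with $\phi(x)=\frac12\|x-x^*\|^2$ and with $\phi=(f-f^*)/L$. In both
cases, by \eqref{eq:query}, querying at $Z_t$ instead of $\mu_t$ costs at most
$\gamma L\Gamma_t$ plus a smoothing term. The negative term cancels this cost
when $\lambda\ge8nL\eta$, which explains the value of $\lambda$ in
\eqref{eq:nonconvex}.

\section{Discussion, Limitations, and Future Work}

Once smoothing is counted as a displacement of the query point, the analysis of
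HDO differs little from that of sequential SGD. Like the original theorem, ours
treats uniformly random pairs and a constant learning rate, and its strongly
convex part assumes that every local loss is strongly convex. We have not
optimized the numerical constants. Proposition~\ref{prop:lower} settles the
power of $n$ in the non-convex threshold, but we have not determined the best
joint dependence on $n_0$ and $d$.

\appendix

\section{Zeroth-order Stochastic Gradient Properties}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $\psi(u)=(h(x+\nu u)-h(x))/\nu$, so that $H=\psi(u)u$. Both $\psi$ and
$\nabla\psi$ grow at most polynomially. Gaussian integration by parts therefore
gives $\E[\psi(u)u]=\E\nabla\psi(u)$, which is the first claim. By smoothness,
$|\psi(u)-\langle\nabla h(x),u\rangle|\le L\nu\|u\|^2/2$, so
\begin{align*}
\E\|H\|^2
&\le2\,\E\big[\langle\nabla h(x),u\rangle^2\|u\|^2\big]
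 +\tfrac12L^2\nu^2\,\E\|u\|^6\\
&=2(d+2)\|\nabla h(x)\|^2+\tfrac12L^2\nu^2\,d(d+2)(d+4).
\end{align*}
Now use $d+2\le3d$ and $d+4\le5d$.
\end{proof}

\section{The Complete Convergence Proof}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $Y^k=X^k_t-\mu_t$ and $a=(Y^i+Y^j)/2$. Since $\sum_kY^k=0$, we have
$\E_t\langle Y^i,Y^j\rangle=-\Gamma_t/(n-1)\le0$, and so
$\E_t\|a\|^2\le\Gamma_t/2$. Measuring the new models from $\mu_t$, instead of
from their own mean, can only increase the sum of squared distances. Thus
\[
n\Gamma_{t+1}\le n\Gamma_t-\|Y^i\|^2-\|Y^j\|^2+2\|a-\eta g_t\|^2 .
\]
The last term is at most $3\|a\|^2+6\eta^2\|g_t\|^2$, so
$n\,\E_t\Gamma_{t+1}\le n\Gamma_t-\frac12\Gamma_t+6\eta^2\E_t\|g_t\|^2$.
Multiply this by $\lambda/n^2$ and add the expectation of the smoothness bound
$\phi(\mu_{t+1})\le\phi(\mu_t)-\gamma\langle\nabla\phi(\mu_t),g_t\rangle
+\frac12\gamma^2\|g_t\|^2$. As $6\eta^2/n^2=\frac32\gamma^2$ and $\lambda\ge1$,
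we get
\begin{equation}\label{eq:raw}
\E_t\Psi_{t+1}\le\Psi_t-\gamma\langle\nabla\phi(\mu_t),\E_tg_t\rangle
-\frac{\lambda\Gamma_t}{2n^2}+2\lambda\gamma^2\,\E_t\|g_t\|^2 .
\end{equation}
For the last term, Assumptions \ref{a:smooth} and \ref{a:noise} give
\[
\E_\xi\|\nabla F^k(X^k_t,\xi)\|^2\le s_k^2+3L^2\|Y^k\|^2
+3\|\nabla f^k(\mu_t)-\nabla f(\mu_t)\|^2+3\|\nabla f(\mu_t)\|^2 .
\]
This bounds $\E_t\|G^k(X^k_t)\|^2$ for $k\in N_1$. For $k\in N_0$,
Lemma~\ref{lem:gauss} with $h=F^k(\cdot,\xi)$ multiplies the bound by $6d$ and
adds $8(dL\eta)^2$. By convexity of $\|\cdot\|^2$ and Assumption~\ref{a:data},
\[
\E_t\|g_t\|^2\le\frac1n\sum_k\E_t\|G^k(X^k_t)\|^2
\le18\big(dL^2\Gamma_t+\bar d\,\|\nabla f(\mu_t)\|^2+W\big).
\]
(By induction, all models therefore have finite second moments.) Insert this and
\eqref{eq:drift} into \eqref{eq:raw}, and note that
$36\gamma^2dL^2=144\,dL^2\eta^2/n^2\le1/(4n^2)$.
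\end{proof}

\subsection{Proof of the Strongly Convex Case of Theorem~\ref{thm:main}}

The condition on $T$ says that $(n+d)L\eta\le1/144$, so Lemma~\ref{lem:step}
applies. Take $\phi(x)=\frac12\|x-x^*\|^2$ and $\lambda=1$, and write
$e_t=f(\mu_t)-f^*$. Expand $f^i$ around $Z_t$, bounding $f^i(\mu_t)$ from above
by smoothness and $f^i(x^*)$ from below by strong convexity. Subtracting the two
bounds gives
\[
\langle\mu_t-x^*,\nabla f^i(Z_t)\rangle\ge f^i(\mu_t)-f^i(x^*)
+\frac\ell2\|Z_t-x^*\|^2-\frac L2\|Z_t-\mu_t\|^2 .
\]
By \eqref{eq:query} and Jensen's inequality, the right side has conditional
expectation at least $e_t+\ell\phi(\mu_t)-\frac L2(\Gamma_t+p\eta^2)$.
Smoothness also gives $\|\nabla f(\mu_t)\|^2\le2Le_t$. So Lemma~\ref{lem:step}
yields
\begin{align*}
\E_t\Psi_{t+1}
&\le(1-\gamma\ell)\phi(\mu_t)+\Big(1-\frac1{4n}+L\eta\Big)\frac{\Gamma_t}{n}
-\gamma(1-72\gamma L\bar d\,)e_t+\gamma^2\Big(36W+\frac{pnL\eta}{4}\Big)\\
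&\le q\Psi_t-\frac\gamma2e_t+\gamma^2(36V+p),
\qquad\text{where } q:=1-\frac{\eta\ell}{2n}=1-\frac{\gamma\ell}{4}.
\end{align*}
The second line uses three consequences of $(n+d)L\eta\le1/144$ and
$\ell\le L$:
\[
L\eta+\frac{\eta\ell}{2n}\le\frac1{4n},\qquad
72\gamma L\bar d\le\frac1n\le\frac12,\qquad
36(dL\eta)^2+\frac{nL\eta}{4}\le1 .
\]
Take expectations, multiply by $w_{t+1}=q^{-t-1}$, and sum over $0\le t<T$:
\[
\frac\gamma2\sum_{t=1}^Tw_t\,\E e_{t-1}+w_T\,\E\Psi_T
\le\Psi_0+\gamma^2(36V+p)S_T .
\]
Divide by $\gamma S_T/2$. Since $f$ is convex and
$S_T\le w_T/(1-q)=4w_T/(\gamma\ell)$,
\[
\E[f(y_T)-f^*]+\frac\ell2\,\E\Psi_T
\le\frac{\|\mu_0-x^*\|^2}{\gamma S_T}+2\gamma(36V+p).
\]
This gives \eqref{eq:convex}, because $\Psi_T\ge\frac12\|\mu_T-x^*\|^2$,
$\gamma=\frac{8\log T}{T\ell}$, and $S_T\ge w_T\ge e^{\gamma\ell T/4}=T^2$.
\qed

\subsection{Proof of the Non-Convex Case of Theorem~\ref{thm:main}}

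The first two conditions on $T$ say that $L\eta\bar d/n$ and $L\eta\sqrt d$ are
at most $1/576$, so Lemma~\ref{lem:step} applies. Take $\phi=(f-f^*)/L$ and
$\lambda=1+8nL\eta$, which is the value in the theorem. Since
$\nabla f(\mu_t)=\E_t\nabla f^i(\mu_t)$, smoothness and \eqref{eq:query} give
\[
\|\E_t\nabla f^i(Z_t)-\nabla f(\mu_t)\|\le L\big(\sqrt{\Gamma_t}+p\eta\big).
\]
Using $\langle v,v'\rangle\ge\frac12\|v\|^2-\frac12\|v-v'\|^2$, we obtain
\[
\E_t\langle\nabla\phi(\mu_t),\nabla f^i(Z_t)\rangle
\ge\frac{\|\nabla f(\mu_t)\|^2}{2L}-L\Gamma_t-Lp^2\eta^2 .
\]
Insert this into Lemma~\ref{lem:step}. The terms in $\Gamma_t$ can be dropped,
because $\gamma L\le\lambda/(4n^2)$. Moreover
$36\lambda\gamma L\bar d=72L\eta\bar d/n+576L^2\eta^2\bar d\le\frac14$. Hence
\[
\E_t\Psi_{t+1}\le\Psi_t-\frac{\gamma}{4L}\|\nabla f(\mu_t)\|^2
+36\lambda\gamma^2W+\gamma Lp^2\eta^2 .
\]
Take expectations and sum over $0\le t<T$. As $\Psi_T\ge0$ and
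$\gamma=2/\sqrt{dT}$,
\begin{align*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\mu_t)\|^2
&\le\frac{4(f(\mu_0)-f^*)}{\gamma T}+144\lambda\gamma LW+4L^2p^2\eta^2\\
&=\sqrt{\frac dT}\left[2(f(\mu_0)-f^*)
+288\lambda\Big(\frac{LV}{d}+\frac{L^3nn_0}{T}\Big)
+\frac{4L^2n_0^2}{d^{3/2}\sqrt T}\right].
\end{align*}
Finally, $T\ge n^2L^2$ and $T\ge nn_0^3$ imply
$Lnn_0/T\le n_0^2/\sqrt T\le\sqrt{n_0/n}$, and \eqref{eq:nonconvex} follows.
\qed

\section{Necessity of the Additional Condition}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $f(x)=x^2+\frac12x|x|$ and $\mu_0=-1$. Give every node the loss
$F^k(x,\xi)=f(x)+\xi x$, where $\xi$ is a uniform sign. Then $f'(x)=2x+|x|$, and
the assumptions hold with $\ell=1$, $L=3$, $s_k=1$ and
$\varsigma_0=\varsigma_1=0$. Put $\varepsilon=(n/T)^{1/3}\le1$. Since
$|f'(x)|\ge|x|$, it suffices to show that
$\frac1T\sum_{t<T}\E\mu_t^2\ge\varepsilon^2/64$.

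Each estimator has the form $A+\xi B$, where $(A,B)$ is independent of $\xi$,
and $B$ is $1$ or $u^2$ according to the type of the node. In both cases
$\E B=1$. Also $\E_\xi|\alpha+\xi\beta|\ge|\beta|$ for all real $\alpha,\beta$.
So, given the selected pair, each updated model has expected absolute value at
least $\eta/2$, and the new mean has expected absolute value at least $\eta/n$.
The pair is independent of the past, so by induction, for all $t$ and $k$,
\[
\E|X^k_t|\ge b:=\min\{1,\eta/2\},\qquad \E|\mu_t|\ge\min\{1,\eta/n\}.
\]
The second bound proves the claim if $\eta\ge n/8$.

Otherwise $2\gamma<1$. Let $r_t=-\E\mu_t$, so that $r_0=1$. Jensen's inequality
gives $\E|Z_t|\ge\E|X^i_t|\ge b$. By \eqref{eq:mean}, \eqref{eq:drift} and
\eqref{eq:query},
\[
r_{t+1}=r_t+\gamma\,\E\big[2Z_t+|Z_t|\big]\ge(1-2\gamma)r_t+\gamma b .
\]
Therefore $r_t\ge b/2$ and $r_t\ge(1-2\gamma)^t\ge1-4\eta t/n$ for every $t$.
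If $\eta\ge\varepsilon$, the first bound gives
$\E\mu_t^2\ge r_t^2\ge\varepsilon^2/16$ for every $t$. If $\eta<\varepsilon$,
the second gives $\E\mu_t^2\ge1/4$ for all integers
$0\le t\le\varepsilon^2T/8$, so the average is at least $\varepsilon^2/32$.
\end{proof}

\end{document}
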